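# Identifying Helpful Learnwares by Examining the Square Root of the Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anchor-based learnware identification, a user scores a few learnwares on her private data, and the market infers which others may help her. Existing methods group learnwares by a fixed dissimilarity, so their savings depend on the market being well clustered. We ask how many examinations are needed when it is not and no helpful learnware may be missed. A smooth market with $m$ parameters can hold about $\theta^{-m}$ distinguishable learnwares at score threshold $\theta$. We prove that the optimal number of examinations is the square root of this, $\Theta(\theta^{-m/2})$, whereas pruning by distance needs $\Omega(\theta^{-m})$. The upper bound comes from a divergence that shrinks as candidates are eliminated. The method is deterministic, does not know the parameters, receives one bit per examination, and uses $O(\log\log(1/\theta))$ rounds. The lower bound holds for the Gaussian kernel even if the user discloses her exact scores and reweighted samples. We also prove a square-root bound for Gaussian markets with no parametric structure.

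## 1 Introduction

A learnware is a trained model together with a specification of what it can do [1]. A market of learnwares lets a user with little data assemble a predictor from other people's models. The market cannot see her data, so it needs her help to decide which models to deliver.

Xie, Tan, Jiang and Zhou [2] proposed a score for this purpose. The user reweights her samples to imitate a learnware's Reduced Kernel Mean Embedding (RKME) specification, and adds the remaining discrepancy to the model's reweighted loss. The market clusters its learnwares and opens only the clusters whose medoids, called anchors, score well. If $C$ learnwares form $\sqrt C$ equal clusters and only a few are opened, then $O(\sqrt C)$ are examined.

Tasks often vary continuously, however, and then there are no natural clusters. Large clusters can hide helpful learnwares behind unhelpful anchors. Clusters small enough to be safe can be almost as numerous as the learnwares. This leads to two questions:

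1. *When does the score of one learnware control the score of another?*
2. *How many learnwares must be examined if none of the helpful ones may be lost?*

For the first question, we show that the score is within a factor of three of a convex function. A nonnegative convex function that is small on all remaining candidates has a restricted slope. This yields a divergence that depends on the whole candidate set and can be far smaller than the distance.

For the second, we re-cluster the candidates under this divergence after each round. On smooth $m$-parameter markets, this lowers the cost from the covering rate $\theta^{-m}$ to $\theta^{-m/2}$. We prove that no method does better.

Section 2 fixes the setting. Section 3 introduces the divergence, Section 4 gives the method and its guarantees, and Section 5 constructs hard markets. Sections 6 and 7 discuss related work and conclude. Proofs are in the Appendix.

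## 2 Preliminary

**RKME specification.** Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$ and RKHS $\mathcal H$. Learnware $i\in[C]$ consists of a model $f_i:\mathcal X\to\mathcal Y$ and a specification [3]
$$\mu_i=\sum_{z\in Z_i}\beta_{iz}k(z,\cdot),\qquad \|\mu_i\|\le1,$$
where $Z_i$ is a finite reduced set. The Gaussian kernel means $k(x,x')=e^{-|x-x'|^2/2}$.

**The scoring criterion.** The user holds inputs $x_1,\dots,x_{N_t}$ labeled by $f_t$. For a loss $L\ge0$, write $L_i(x)=L(f_i(x),f_t(x))$. Let $\pi_i=\sum_n\eta_{in}k(x_n,\cdot)$ be the projection of $\mu_i$ onto $K_t=\operatorname{conv}\{k(x_n,\cdot)\}$, with convex weights $\eta_{in}$. The score of [2], with the loss scaled so that their constant $U$ equals one, is
$$h_i=\rho_i+\ell_i,\qquad \rho_i=\|\mu_i-\pi_i\|,\qquad \ell_i=\sum_n\eta_{in}L_i(x_n).\tag{1}$$

**Assumption 1.**

- (a) $\|L_i\|_{\mathcal H}\le1$ for every $i$.
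- (b) For a kernel $k'$ on $\mathcal X\times\mathcal Y$ fixed by the market, the function $G(x,v)=L(v,f_t(x))$ has norm at most one in its RKHS $\mathcal H'$.

Part (a) is the assumption of [2]. Part (b) is an addition of the same kind. For finite $\mathcal Y$ and $k'=k(x,x')\mathbf 1[v=v']$, it says $\sum_v\|L(v,f_t(\cdot))\|_{\mathcal H}^2\le1$. For squared loss and $k'=v^2v'^2+(1+vv')k(x,x')$, it holds after scaling whenever $f_t,f_t^2\in\mathcal H$.

**The identification problem.** To *examine* a learnware is to have the user score it. A method solves *$(\theta,A)$-identification* if it returns a set $S$ with
$$\{i:h_i\le\theta\}\subseteq S\subseteq\{i:h_i\le A\theta\}.$$
For a suitable $\theta$, Theorem 1 of [2] shows that with high probability the set on the left contains every key learnware. These are the learnwares that solve a substantial mixture component of the user's task. Throughout, $\theta\le1/12$.

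## 3 When Can One Learnware Stand for Another?

### 3.1 Analysis of the score

The market can run each model on its own reduced set. It can therefore form the *position*
$$p_i=\big(2\sqrt2\,\mu_i,\ \sqrt2\,\nu_i\big)\in\mathcal H\oplus\mathcal H',\qquad \nu_i=\sum_{z\in Z_i}\beta_{iz}\,k'\big((z,f_i(z)),\cdot\big).\tag{2}$$

The score need not be convex in the position, because $\ell_i$ depends on a projection. The term $\rho_i$ compensates for this up to a constant factor.

**Proposition 1.** *For each user there is a convex 1-Lipschitz function $\Phi$ on $\mathcal H\oplus\mathcal H'$ whose values $\Phi_i=\Phi(p_i)$ satisfy $h_i\le\Phi_i\le\min\{3h_i,5\}$.*

### 3.2 The proposed divergence

Suppose the market knows that $\Phi_l\le b$ for all $l$ in a candidate set $S$. For $i,j\in S$, define
$$\delta_{S,b}(i,j)=\max\big\{\langle g,p_i-p_j\rangle:\ \|g\|\le1,\ \ \langle g,p_l-p_i\rangle\le b\ \text{ for all }l\in S\big\},$$
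$$\Delta_{S,b}(i,j)=\max\{\delta_{S,b}(i,j),\ \delta_{S,b}(j,i)\}.\tag{3}$$

The vector $g$ is a possible slope of $\Phi$ at $p_i$, and every other candidate restricts it. Each maximum is a second-order cone program that uses only inner products of positions.

For example, suppose the candidates lie along a unit segment and include its endpoints. In the middle third, the slope along the segment is at most $3b$. There the divergence is at most $3b$ times the distance.

### 3.3 The theoretical guarantee

**Proposition 2.** *If $\Phi_l\le b$ for all $l\in S$, then for all $i,j\in S$,*
$$|\Phi_i-\Phi_j|\le\Delta_{S,b}(i,j)\le\|p_i-p_j\|.$$

An anchor can thus represent every candidate that is close to it in $\Delta_{S,b}$, even one whose specification is far away.

## 4 Anchor-based Method with Re-clustering

**The selection of anchors.** Fix radii $1=a_0\ge a_1\ge\dots\ge a_r=3\theta$ and start with $S=[C]$. In round $q$, use the divergence $\Delta_{S,7a_{q-1}}$. Choose as anchors a maximal subset of $S$ whose pairwise divergences exceed $a_q$. By maximality, each candidate can be assigned to an anchor within divergence $a_q$. The first anchors do not depend on the user and can be chosen in the submitting stage.

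**The utilization of anchors.** For each anchor $i$, the user says whether $h_i\le2a_q$. The market keeps the clusters with a positive answer and starts the next round. Appendix A gives the pseudocode as Algorithm 1.

**Proposition 3.** *On every market and for every such choice of radii, Algorithm 1 solves $(\theta,21)$-identification.*

If the user also scores the returned learnwares, she obtains exactly the set that a full traversal would select.

**Analysis.** We first consider markets whose tasks vary smoothly.

**Definition 1.** Let $\kappa\ge1$. A market is *$(m,J,\kappa)$-smooth* if each $p_i$ is within $\theta$ of the image of one of $J$ differentiable maps $F$ from the unit ball of $\mathbb R^m$ to $\mathcal H\oplus\mathcal H'$, each satisfying $\|DF(x)\|\le\kappa$ and
$$\|F(y)-F(x)-DF(x)(y-x)\|\le\kappa|y-x|^2.\tag{4}$$

The learnwares may be placed arbitrarily near these images, with no density or separation condition. The tolerance $\theta$ allows for estimation error in the specifications.

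Every market of Gaussian RKMEs of size $M$ in $\mathbb R^d$, with bounded points, weights and predictions, is smooth for the kernels $k'$ of Section 2. Indeed, (2) is a smooth function of those quantities. This gives $m=M(d+1)$ and $J=|\mathcal Y|^M$ for classification, and $m=M(d+2)$ and $J=1$ for regression. Tasks governed by a few factors give a much smaller $m$.

**Theorem 1.** *There are radii, depending only on $\theta$, for which Algorithm 1 uses at most $\lceil\log_2\log_2(1/\theta)\rceil$ rounds and, on every $(m,J,\kappa)$-smooth market, makes at most*
$$4J\Big(10^4(m+1)^2\sqrt{\kappa/\theta}\Big)^m$$
*examinations. For any fixed number $r$ of rounds, there are radii giving $O(\theta^{-m2^{r-1}/(2^r-1)})$ examinations, with a constant depending on $m,J,\kappa,r$.*

The method is not told $m$, $J$, $\kappa$ or the maps, so the bound holds for the best description of the market. With two rounds, as in the protocol of [2], the cost is already $O(\theta^{-2m/3})$.

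**Markets without a parametrization.** A square root also appears when the size of the market is measured by its convex hull.

**Theorem 2.** *Suppose all positions are within $\theta$ of an affine subspace of dimension $D\ge1$, and their convex hull is covered by $N$ balls of radius $\theta$. With $a_q=\max\{2^{-q},3\theta\}$, Algorithm 1 makes at most*
$$(cD)^{3D}\sqrt N\,\log_2(1/\theta)$$
*examinations, where $c$ is an absolute constant.*

**Corollary 1.** *Fix $\mathcal X=[-1,1]^d$, a finite $\mathcal Y$, the Gaussian kernel, and $k'=k(x,x')\mathbf 1[v=v']$. Let $P(\theta)$ be the $\theta$-covering number of the set of all vectors (2) generated by labeled reduced sets of any size with probability weights. Every market of such learnwares can be searched with at most $P(\theta)^{1/2+o(1)}$ examinations as $\theta\to0$.*

## 5 Hard Markets

We compare the method with all other methods, and then with distance-based pruning. Both constructions use the Gaussian kernel on $\mathbb R^m$ and one-point specifications, and both satisfy Assumption 1.

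### 5.1 A market that is hard for every method

Place $n$ learnwares on a grid and surround each with $2m$ *guard* points. The user's distribution consists of all the guards and one grid point. Every other grid learnware is best imitated by its own guards. Its score is therefore exactly the same wherever the user's grid point lies.

**Theorem 3.** *Let $m\ge1$, $A\ge1$ and $A\theta\le1/16$. There are an $(m,2,3)$-smooth market and $n\ge(144mA\theta)^{-m/2}$ user tasks with the following properties.*

- *Each user distribution is a mixture of learnware distributions. Exactly one component has weight above $1/4$, and its model has zero loss on it.*
- *Suppose the user has $N_t\ge4mn\ln(18mn)$ i.i.d. samples. Any adaptive randomized method that solves $(\theta,A)$-identification with probability at least $2/3$ on each task needs at least $n/2-1$ examinations in the worst case.*

*This remains true if examining $i$ reveals $\rho_i$, $\ell_i$ and $\pi_i$ exactly.*

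Theorems 1 and 3 answer the second question. For fixed $m$, $J\ge2$, $\kappa\ge3$ and $A\ge21$, the minimax number of examinations is
$$\Theta\big(\theta^{-m/2}\big).$$
One bit per examination attains this rate, and disclosing the reweighted sample does not improve it.

### 5.2 A market that is hard for distance-based pruning

Call a method *$B$-local* if it discards an unexamined learnware $j$ only when some examined $i$ has $\|\mu_i-\mu_j\|\le Bh_i$. This describes pruning by a Lipschitz bound, with any number of clustering levels.

It also covers pruning justified by Proposition 2 of [2]. For nonnegative weights, their divergence satisfies $d_{ij}\ge\|\mu_i-\mu_j\|$, and that proposition gives a positive lower bound for $j$ only if $d_{ij}<h_i$.

**Proposition 4.** *Fix $m$, $A\ge21$ and $B$. For all small $\theta$, there are an $(m,1,3)$-smooth market with $C=\Theta(\theta^{-m})$ learnwares and a user dataset on which every $B$-local method solving $(\theta,A)$-identification examines $\Omega(C)$ learnwares. On this market, Algorithm 1 makes $O(\sqrt C)$ examinations for every user satisfying Assumption 1.*

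## 6 Related Work

Anchor learnwares were suggested by Zhou and Tan [1]. The score and the clustering protocol are due to Xie et al. [2], whose $\sqrt C$ count is for an idealized clustered market. Wu et al. [3] identify learnwares by comparing specifications, and Liu et al. [4] speed up identification with an index. We know of no published guarantee for the score (1) that improves on the covering rate while retaining every helpful learnware.

The closest query bounds concern level sets. Bachoc, Cesari and Gerchinovitz [5] prove optimal rates of $\varepsilon^{-m}$ for Lipschitz functions and $\varepsilon^{-m/2}$ for functions with Lipschitz gradient. Their faster method interpolates exact values at freely chosen points of a known cube. In our problem the score is not smooth, the convex function is seen only up to a factor of three, and queries are confined to an arbitrary finite set with unknown coordinates. Har-Peled, Jones and Rahul [6] classify a finite set against a convex body in two and three dimensions. They use a separation oracle that can be queried outside the set.

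The halved exponent goes back to Dudley's theorem on approximating convex bodies [7]. Our Lemma 1 is a relative of the packing bounds for Macbeath regions and Hilbert geometry [8, 9]. It borrows from that literature the principle that overlap of shrunken regions forces containment after dilation. Theorem 2 is similar in spirit to volume-sensitive polytope approximation [10], and our schedule of radii follows batched bandits [11]. What is new here is the convex comparison for the score, the divergence (3), the resulting identification bounds, and the exact-score lower bound.

## 7 Conclusion

On smooth markets, all helpful learnwares can be found with about the square root of the examinations that distance-based pruning requires, and this rate is optimal. The gain comes from letting the surviving candidates determine the clustering.

The results count the user's examinations. The market's own computation is polynomial in $C$, and the constants grow quickly with $m$. We have not tested the method empirically. The lower bound uses a sample size that grows as $\theta$ decreases, so the optimal cost for bounded $N_t$ remains open. We also do not know whether the fixed-round rates or Corollary 1 can be improved.

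## References

[1] Z.-H. Zhou and Z.-H. Tan, 'Learnware: Small models do big', *Science China Information Sciences*, (2024).

[2] Y. Xie, Z.-H. Tan, Y. Jiang, and Z.-H. Zhou, 'Identifying helpful learnwares without examining the whole market', in *ECAI*, (2023).

[3] X.-Z. Wu, W. Xu, S. Liu, and Z.-H. Zhou, 'Model reuse with reduced kernel mean embedding specification', *IEEE TKDE*, **35**(1), 699–710, (2023).

[4] J.-D. Liu, Z.-H. Tan, and Z.-H. Zhou, 'Towards making learnware specification and market evolvable', in *AAAI*, (2024).

[5] F. Bachoc, T. Cesari, and S. Gerchinovitz, 'The sample complexity of level set approximation', in *AISTATS*, (2021).

[6] S. Har-Peled, M. Jones, and S. Rahul, 'Active learning a convex body in low dimensions', arXiv:1903.03693.

[7] R. M. Dudley, 'Metric entropy of some classes of sets with differentiable boundaries', *Journal of Approximation Theory*, **10**, 227–236, (1974).

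[8] S. Arya, G. D. da Fonseca, and D. M. Mount, 'Near-optimal ε-kernel construction and related problems', arXiv:1703.10868.

[9] A. Abdelkader and D. M. Mount, 'Convex approximation and the Hilbert geometry', arXiv:2607.28885.

[10] S. Arya and D. M. Mount, 'Optimal volume-sensitive bounds for polytope approximation', arXiv:2303.09586.

[11] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, 'Batched bandit problems', *Annals of Statistics*, **44**(2), 660–681, (2016).

[12] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edn., Cambridge University Press, 2014.

[13] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

# Appendix

## A Pseudocode

**Algorithm 1** Identification with re-clustering

Input: positions $p_1,\dots,p_C$ and radii $1=a_0\ge\dots\ge a_r=3\theta$.

1. Set $S_0=[C]$.
2. For $q=1,\dots,r$:
   - Let $\Delta=\Delta_{S_{q-1},7a_{q-1}}$.
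   - Choose a maximal $\mathcal M_q\subseteq S_{q-1}$ with $\Delta(i,j)>a_q$ for all distinct $i,j\in\mathcal M_q$.
   - Assign each $j\in S_{q-1}$ an anchor $i(j)\in\mathcal M_q$ with $\Delta(i(j),j)\le a_q$.
   - For each $i\in\mathcal M_q$, ask the user whether $h_i\le2a_q$.
   - Set $S_q=\{j\in S_{q-1}:h_{i(j)}\le2a_q\}$.
3. Return $S_r$.

## B Proofs

Write $\omega_m$ for the volume of the unit ball in $\mathbb R^m$. We use three standard facts.

- **Minkowski–Radon** [12]. If a convex body $V\subset\mathbb R^m$ has centroid $c$, then $c-(w-c)/m\in V$ for all $w\in V$.
- **John** [12]. Every convex body $Z\subset\mathbb R^D$ lies in an ellipsoid of volume at most $D^D\operatorname{vol}Z$.
- **Gaussian RKHS** [13]. The functions $\phi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis, and translations are isometries. In particular, the first and second derivatives of $x\mapsto k(x,\cdot)$ along a unit vector have norms $1$ and $\sqrt3$.

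### B.1 Proof of Proposition 1

Define
$$\Phi(u,v)=\frac{\operatorname{dist}(u,2\sqrt2K_t)+\langle G,v\rangle}{\sqrt2}.$$
This function is convex. It is 1-Lipschitz because $\|G\|\le1$ and $\|u\|+\|v\|\le\sqrt2\,\|(u,v)\|$.

By the reproducing property,
$$\lambda_i:=\langle G,\nu_i\rangle=\sum_z\beta_{iz}L_i(z)=\langle L_i,\mu_i\rangle,\qquad \ell_i=\langle L_i,\pi_i\rangle.$$
Hence $\Phi_i=2\rho_i+\lambda_i$ and $|\lambda_i-\ell_i|\le\rho_i$. Since $\ell_i\ge0$,
$$h_i=\rho_i+\ell_i\le\Phi_i\le3\rho_i+\ell_i\le3h_i.$$
Finally, $\rho_i\le2$ and $\lambda_i\le1$ give $\Phi_i\le5$. ∎

### B.2 Proof of Proposition 2

Let $g$ be a subgradient of $\Phi$ at $p_i$. Then $\|g\|\le1$. For $l\in S$, using $\Phi_i\ge0$,
$$\langle g,p_l-p_i\rangle\le\Phi_l-\Phi_i\le b.$$
So $g$ is feasible in (3), and $\Phi_i-\Phi_j\le\langle g,p_i-p_j\rangle\le\delta_{S,b}(i,j)$. Exchanging $i$ and $j$ gives the first inequality. The second is Cauchy–Schwarz. ∎

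### B.3 Proof of Proposition 3

We show by induction that $S_q$ contains $\{j:h_j\le\theta\}$ and that $\Phi_j\le7a_q$ on $S_q$. Both hold for $q=0$ by Proposition 1.

Let $j\in S_{q-1}$ have anchor $i$. Proposition 2 gives $|\Phi_i-\Phi_j|\le a_q$.

- If $h_j\le\theta$, then $h_i\le\Phi_i\le3\theta+a_q\le2a_q$, so $j$ is kept.
- If $j$ is kept, then $\Phi_j\le3h_i+a_q\le7a_q$.

At the end, $h_j\le\Phi_j\le21\theta$ on $S_r$. ∎

### B.4 Counting the anchors

The first lemma counts points whose enlarged Voronoi cells tell them apart.

**Lemma 1.** *Let $0<\sigma\le s$ and $x_1,\dots,x_n\in\mathbb R^m$. Let $W$ be a convex body containing the balls of radius $\sqrt s$ about these points. Put $Q_i(y)=|y-x_i|^2$ and*
$$V_i=\{y\in W:\ Q_i(y)\le Q_l(y)+s\ \text{ for all }l\}.$$
*Suppose that for each pair $i\ne j$, some $y\in V_i\cup V_j$ satisfies $|Q_i(y)-Q_j(y)|>\sigma$. Then*
$$n\le\Big(\frac{130(m+1)^2\sqrt s}{\sigma}\Big)^m\frac{\operatorname{vol}W}{\omega_m}.$$

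**Proof.** Each $Q_i-Q_l$ is affine, so $V_i$ is convex. It contains the ball of radius $\sqrt s$ about $x_i$. Let $c_i$ be its centroid and put $V_i'=(c_i+V_i)/2\subseteq V_i$. Then
$$\operatorname{vol}V_i'\ge2^{-m}\omega_ms^{m/2}.\tag{5}$$
We bound the overlap of these sets. Fix $y_0$ for which $I=\{i:y_0\in V_i'\}$ is nonempty, and put $\Gamma=4(m+1)$.

*Step 1: comparing the functions.* Let $i\in I$ and let $u\ge0$ be an affine function on $V_i$. Minkowski–Radon gives $\max_{V_i}u\le(m+1)u(c_i)$. Also $u(y_0)\ge u(c_i)/2$, because $y_0\in V_i'$.

For $j\in I$, take $u=Q_j-Q_i+s$. It is nonnegative on $V_i$, and $u(y_0)\le2s$ because $y_0\in V_j$. Therefore
$$0\le Q_j-Q_i+s\le\Gamma s\quad\text{on }V_i,\qquad\text{for all }i,j\in I.\tag{6}$$

*Step 2: comparing the cells.* Fix $o\in I$ and translate so that $x_o=0$. For $i\in I$, $w\in V_i$ and any $l$, (6) gives
$$(Q_o-Q_l)(w)=(Q_o-Q_i)(w)+(Q_i-Q_l)(w)\le\Gamma s.$$
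Since $Q_o-Q_l$ is affine and nonpositive at $0$, its value at $w/\Gamma$ is at most $s$. Also $w/\Gamma\in W$ by convexity. Thus $V_i\subseteq\Gamma V_o$.

*Step 3: packing.* Define the norm $\|x\|_*=\max_{v\in V_o}|\langle x,v\rangle|$. For $i\in I$, (6) shows that
$$(Q_i-Q_o)(v)=|x_i|^2-2\langle x_i,v\rangle$$
varies by at most $\Gamma s$ on $V_o$. As $0\in V_o$, we get $\|x_i\|_*\le\Gamma s/2$.

For distinct $i,j\in I$, take $y$ from the hypothesis. By Step 2, the points $x_i,x_j,y$ lie in $\Gamma V_o$. Hence
$$\sigma<|\langle x_i-x_j,\ x_i+x_j-2y\rangle|\le4\Gamma\|x_i-x_j\|_*.$$
Comparing volumes of balls in this norm gives
$$|I|\le(1+4\Gamma^2s/\sigma)^m\le\big(65(m+1)^2s/\sigma\big)^m.$$

It follows that $\sum_i\operatorname{vol}V_i'\le(65(m+1)^2s/\sigma)^m\operatorname{vol}W$. Combining this with (5) proves the lemma. ∎

**Lemma 2.** *Let $F$, defined on a subset of $\mathbb R^m$, satisfy (4). Let $\mathcal M\subseteq\mathcal M_q$, with $\|p_i-F(x_i)\|\le\theta$ for $i\in\mathcal M$. Put $s=14a_{q-1}/\kappa$. Suppose a convex body $W$ contains, for each $i\in\mathcal M$, the ball of radius $\sqrt s$ about $x_i$ and all points $x_i+DF(x_i)^*g/(2\kappa)$ with $\|g\|\le1$. Then*
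$$|\mathcal M|\le\Big(1500(m+1)^2\frac{\sqrt{\kappa a_{q-1}}}{a_q}\Big)^m\frac{\operatorname{vol}W}{\omega_m}.$$

**Proof.** Take distinct $i,j\in\mathcal M$. After exchanging them if necessary, there is a $g$, feasible at $i$ in (3), with $\langle g,p_i-p_j\rangle>a_q$. Set $y=x_i+DF(x_i)^*g/(2\kappa)\in W$. For every $l\in\mathcal M$,
$$\begin{aligned}\kappa\big(Q_i(y)-Q_l(y)\big)&=\langle g,DF(x_i)(x_l-x_i)\rangle-\kappa|x_l-x_i|^2\\&\le\langle g,F(x_l)-F(x_i)\rangle\\&\le\langle g,p_l-p_i\rangle+2\theta.\end{aligned}$$
The last expression is at most $7a_{q-1}+2\theta\le\kappa s$, so $y\in V_i$. For $l=j$, it is less than $-a_q+2\theta\le-a_q/3$.

Lemma 1 therefore applies with $\sigma=a_q/(3\kappa)$. The stated constant follows from $130\cdot3\sqrt{14}<1500$. ∎

### B.5 Proof of Theorem 1

Split the anchors of round $q$ among the $J$ maps. Since $|x_i|\le1$, $\|DF\|\le\kappa$ and $s\le14$, Lemma 2 applies with $W$ the ball of radius $5$. Thus
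$$|\mathcal M_q|\le J\Big(7500(m+1)^2\sqrt\kappa\ \frac{\sqrt{a_{q-1}}}{a_q}\Big)^m.\tag{7}$$

Put $\varepsilon=3\theta\le1/4$ and $t_j=2^j+j-1$. Let $r$ be the least integer with $\varepsilon2^{t_r}\ge1$. Then $1\le r\le\lceil\log_2\log_2(1/\varepsilon)\rceil$.

Set $a_{r-j}=\varepsilon2^{t_j}$ for $0\le j<r$, and note that $a_0=1\le\varepsilon2^{t_r}$. For $0\le j<r$,
$$\frac{\sqrt{a_{r-j-1}}}{a_{r-j}}\le\varepsilon^{-1/2}\,2^{t_{j+1}/2-t_j}=\varepsilon^{-1/2}\,2^{1-j/2}.$$
Summing (7), with $\sum_{j\ge0}2^{-jm/2}<4$ and $15000/\sqrt3<10^4$, gives the first claim.

For fixed $r$, put $\alpha=2^{r-1}/(2^r-1)$ and $a_q=\varepsilon^{\alpha(2-2^{1-q})}$. Then $a_0=1$, $a_r=\varepsilon$, and $\sqrt{a_{q-1}}/a_q=\varepsilon^{-\alpha}$ for every $q$. The second claim follows from (7). ∎

### B.6 Proof of Theorem 2

Project the convex hull of the positions onto the subspace. Let $Z$ be the $\theta$-neighborhood of the projection within that subspace. Then $\operatorname{vol}Z\le N\omega_D(2\theta)^D$.

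By John's theorem, $Z$ lies in an ellipsoid with center $p_0$, orthonormal axes $u_1,\dots,u_D$ and semi-axes $\tau_1,\dots,\tau_D$ such that
$$\prod_j(\tau_j/\theta)\le(2D)^DN.$$
Every $\tau_j\ge\theta$, because $Z$ contains a ball of radius $\theta$.

Let $E\subset\mathbb R^D$ be the centered ellipsoid with semi-axes $\sqrt{\tau_j}$ along the coordinate directions, and define
$$F(x)=p_0+\sum_j\sqrt{\tau_j}\,x^{(j)}u_j.$$
This map is affine, so (4) holds with $\kappa=1$. Each position is within $\theta$ of $F(E)$. Moreover, $DF^*g\in E$ for $\|g\|\le1$, and $E$ contains the ball of radius $\sqrt\theta$.

Hence $W=8\sqrt{a_{q-1}/\theta}\,E$ meets the conditions of Lemma 2. Using $a_{q-1}\le2a_q$, we obtain
$$|\mathcal M_q|\le\big(24000(D+1)^2\big)^D\prod_j\sqrt{\tau_j/\theta}\le(cD)^{3D}\sqrt N.$$
There are $\lceil\log_2(1/(3\theta))\rceil\le\log_2(1/\theta)$ rounds. ∎

### B.7 Proof of Corollary 1

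The set defining $P(\theta)$ is convex, so we may take $N=P(\theta)$ in Theorem 2. Put $\Lambda=\log(1/\theta)/\log\log(1/\theta)$. Constants below depend on $d$ and $|\mathcal Y|$.

For $z\in[-1,1]^d$, the part of $k(z,\cdot)$ in degrees $|\alpha|\ge R$ has squared norm
$$e^{-|z|^2}\sum_{j\ge R}\frac{|z|^{2j}}{j!}\le\frac{d^R}{R!}.$$
Truncation at some $R=O(\Lambda)$ therefore moves each position by at most $\theta$. So $D=O(\Lambda^d)$, and the factor multiplying $\sqrt N$ is $\exp(O(\Lambda^d\log\Lambda))$. Since $\log\Lambda=o(\log(1/\theta))$, it suffices to prove
$$\log P(\theta)=\Omega\big(\Lambda^d\log(1/\theta)\big).\tag{8}$$

Take the largest integer $T$ with $T^{2dT}\le\theta^{-1/2}$. Then $T=\Theta(\Lambda)$. Consider the product grid with $T$ equally spaced points on each axis of the cube.

Each univariate Lagrange polynomial has degree $T-1$, and its coefficients have total absolute value at most $T^T$. Multiply the polynomial for node $z$ by $e^{(z^2-x^2)/2}$. The result has RKHS norm at most $e^{1/2}T^T\sqrt{T!}\le T^{2T}$. Products of these functions interpolate the indicators of the grid points, with norms at most $\theta^{-1/2}$.

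Now take two probability vectors on the grid, with a constant label, that differ by at least $\sqrt\theta$ in some coordinate. Their mean embeddings are at least $\theta$ apart, so their positions are more than $2\theta$ apart. Let the first $T^d-1$ weights range over the multiples of $\sqrt\theta$ in $[0,T^{-d}]$. This gives at least $(\theta^{-1/2}T^{-d})^{T^d-1}$ such vectors, which proves (8). ∎

### B.8 Proof of Theorem 3

**The market.** Put $\xi=2\sqrt{A\theta}\le1/2$. The *centers* are the points of $3\xi\mathbb Z^m$ of norm at most $1/2$. Counting those in the inscribed cube shows that their number satisfies
$$n\ge(6\xi\sqrt m)^{-m}=(144mA\theta)^{-m/2}.$$
The *guards* of a center $z$ are the $2m$ points $z\pm\xi e_j$. All other centers and guards are at distance at least $2\xi$ from $z$.

Take $\mathcal Y=[0,1]$, absolute loss, $f_t=0$ and $k'((x,v),(x',v'))=vv'$. Then $G(x,v)=v$ has norm one. Each center or guard $y$ carries a learnware whose distribution is the point mass at $y$ and whose specification is $k(y,\cdot)$. The model at a guard $y$ is $k(y,\cdot)$. The model at a center $z$ is
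$$f_z(x)=\frac{|x-z|^2\,k(z,x)}{\sqrt{2m}}.\tag{9}$$

All these models have RKHS norm one, so Assumption 1 holds. The positions lie on the two maps $x\mapsto(2\sqrt2\,k(x,\cdot),\sqrt2\,v)$, $v\in\{0,1\}$. Their derivative norm is $2\sqrt2$ and their remainder constant in (4) is at most $\sqrt6$. So the market is $(m,2,3)$-smooth.

**The users.** For each center $z^*$, let the user distribution put mass $1/2$ on $z^*$ and $1/(4mn)$ on each guard. Since $f_{z^*}(z^*)=0$, the first assertion holds.

Call a sample *complete* if it contains all $2mn+1$ atoms. This fails with probability at most $3mn\,e^{-N_t/(4mn)}\le1/6$.

**The scores on a complete sample.** The center $z^*$ has score $0$. Each guard is its own projection and has score $1$.

Let $z\ne z^*$ be a center, and let $\pi$ be the average of $k(y,\cdot)$ over its guards. We show that $\pi$ is the projection of $k(z,\cdot)$ onto $K_t$. The function $\gamma=k(z,\cdot)-\pi$ satisfies
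$$\gamma(z+u)=e^{-|u|^2/2}\psi(u),\qquad \psi(u)=1-\frac{e^{-\xi^2/2}}m\sum_{j=1}^m\cosh(\xi u_j).$$
At every guard of $z$, $\psi$ has the same value $\psi_1=\psi(\xi e_1)$. Hence $\langle\gamma,\pi\rangle=e^{-\xi^2/2}\psi_1$. From $1\le\cosh\xi^2\le e^{\xi^2/2}$ we get $0\le\psi_1\le\psi(0)$.

If $|u|\ge2\xi$, then
$$\sum_j\big(\cosh(\xi u_j)-1\big)\ge\xi^2|u|^2/2\ge2\xi^4\ge\cosh\xi^2-1.$$
So $\psi(u)\le\psi_1$, and $\gamma(z+u)\le e^{-\xi^2/2}\psi_1$. Thus $\langle\gamma,k(x,\cdot)-\pi\rangle\le0$ for every sample point $x$. This is the optimality condition for the projection.

Furthermore,
$$\rho_z^2=\gamma(z)-\langle\gamma,\pi\rangle=\psi(0)-e^{-\xi^2/2}\psi_1\ge(1-e^{-\xi^2/2})^2.$$
Therefore $h_z\ge1-e^{-\xi^2/2}>\xi^2/4=A\theta$.

On a complete sample, then, the only correct output is $\{z^*\}$. Examining any other learnware returns a *default* triple $(\rho,\ell,\pi)$ that does not depend on $z^*$.

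**The count.** Suppose a method makes at most $T$ examinations, and draw $z^*$ uniformly. With probability at least $2/3-1/6=1/2$, the sample is complete and the method succeeds.

Fix the method's random bits and run it, for at most $T$ examinations, with default replies only. On a complete sample, the real run agrees with this one until $z^*$ is examined. So success requires that $z^*$ be examined in the default run or be its sole output. At most $T+1$ centers qualify. Hence $(T+1)/n\ge1/2$. ∎

### B.9 Proof of Proposition 4

Use the centers, guards, loss, labeling function and kernels of B.8, now with $\xi^2=4\sqrt m\,A\theta$. The user's inputs are exactly the guards.

Call $x\in\theta\mathbb Z^m$ an *inner point* if $\|x-z\|_1\le\xi/2$ for some center $z$. At each inner point and each guard $x$, place a learnware with specification $k(x,\cdot)$ and model $f_x$ from (9). This market is $(m,1,3)$-smooth. It has $\Theta(\theta^{-m})$ inner points and $\Theta(\theta^{-m/2})$ guards, and the guards have score zero.

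Let $x$ be an inner point near $z$. It is a convex combination of the guards of $z$. Taylor expansion about $z$ gives
$$\rho_x\le\tfrac{\sqrt3}{2}\big(|x-z|^2+\xi^2\big)\le2\xi^2.$$
Since $\lambda_x=f_x(x)=0$, B.1 gives $h_x\le2\rho_x\le4\xi^2=O(\theta)$.

For a lower bound, consider $\varphi(y)=(\xi^2-|y-z|^2)k(z,y)$. Its norm is $\sqrt{\xi^4+2m}\le\sqrt{3m}$. It is nonpositive at every guard, and $\varphi(x)\ge\xi^2/2$. Therefore
$$h_x\ge\rho_x\ge\frac{\xi^2}{2\sqrt{3m}}>A\theta,$$
so every inner point must be discarded.

Finally, $\|k(x,\cdot)-k(x',\cdot)\|\ge|x-x'|/2$ when $|x-x'|\le2$. As all scores are $O(\theta)$, one examination lets a $B$-local method discard only points within Euclidean distance $O(\theta)$. There are $O(1)$ inner points in such a ball. Thus $\Omega(\theta^{-m})=\Omega(C)$ examinations are necessary. Theorem 1 gives $O(\theta^{-m/2})=O(\sqrt C)$ for Algorithm 1. ∎
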